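# How Large a Pool Does Maximally Random Sortition Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Azevedo and Gölz select citizens' assemblies by maximizing the entropy of a lottery over volunteers, as a substitute for drawing from the whole population. We determine how good this substitute is and how far it can be improved. Our model has a fixed set of features, a population containing every combination of feature values, and tight proportional quotas. Opt-in rates are unknown, multiply across features, and depend on at least two of them. An algorithm's error is the total variation distance between its panel and a random quota-compliant panel of the population. We study this error as the panel size $k$ grows.

Let $\rho_{\max}$ be the largest factor by which a combination of values is underrepresented among volunteers. No algorithm has vanishing error with $(1-\varepsilon)\rho_{\max}k$ volunteers. For pools of size $n\ge(1+\varepsilon)\rho_{\max}k$, we show that the error of MaxEntropy vanishes exactly when $n/k^{3/2}\to\infty$. In the worst case, no rejection procedure fixed in advance of the pool improves this threshold, and FairMaxEntropy with any stable target rule needs $n/k\to\infty$. By contrast, a simple lottery has vanishing error on all these pools: give each volunteer a uniform random number, and choose the panel whose numbers have the smallest product.

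## 1 Introduction

The ideal citizens' assembly is a random sample of the population. Real assemblies are chosen from a pool of volunteers, in which some groups are much scarcer than in the population. Organizers repair this imbalance with quotas on features such as age and education. The quotas leave open how many seats go to intersections of these groups, so that decision falls to the selection algorithm.

De Azevedo and Gölz [1] ask which lottery best approximates the ideal, and they propose the one of largest entropy. Their algorithm MaxEntropy draws uniformly among the pool's quota-compliant panels. Their algorithm FairMaxEntropy maximizes entropy subject to prescribed selection probabilities.

Both algorithms maximize randomness for a given pool. The ideal, however, concerns the whole path from population to panel. We therefore ask: *How many volunteers are needed before the selected panel is indistinguishable from a quota-compliant panel drawn directly from the population?*

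This benchmark is attractive for three reasons:

- It is **the maximum-entropy principle applied to the population**, since it is the uniform distribution over the population's quota-compliant panels.
- It **covers all unprotected groups at once**. If the total variation distance is small, then every event, such as meeting a held-out quota, has almost its ideal probability.
- It **implies end-to-end fairness** [8] in our model, meaning that all members of the population have asymptotically equal chances of a seat.

### 1.1 Our Techniques and Results

We use the participation model of Flanigan et al. [8], in which a person's opt-in probability is a product of one factor per feature. Algorithms see the pool and the quotas, but not these factors. The features are fixed, every combination of values has a positive population share, the quotas are tight and proportional, and $k\to\infty$.

A pool of about $\rho_{\max}k$ volunteers is needed merely to contain enough people of each kind (Proposition 2.3). The table assumes that $n\ge(1+\varepsilon)\rho_{\max}k$ and that opt-in rates depend on at least two features. The lower bounds in the middle rows are for the worst case over scenarios with the same quotas.

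| Algorithm | Condition for vanishing error | Result |
|---|---|---|
| MaxEntropy | $n/k^{3/2}\to\infty$ | Theorem 3.1 |
| Best oblivious rejection procedure | $n/k^{3/2}\to\infty$ | Theorem 3.2 |
| FairMaxEntropy with the best stable targets | $n/k\to\infty$ | Theorem 4.1 |
| MinProduct | no further condition | Theorem 5.1 |

We first show that MaxEntropy has error $(1+o(1))\big(2\Phi(\gamma k^{3/2}/(2n))-1\big)$, where $\Phi$ is the normal distribution function and $\gamma>0$ is explicit. On very large pools, it thus undoes self-selection without estimating it. On smaller pools, scarce groups become depleted. This shifts intersectional groups by order $k^2/n$ seats, which competes with their natural fluctuation of order $\sqrt k$. The proof conditions on the volunteers who are *not* selected. For scale, $k^{3/2}/n$ lies between $0.35$ and $6.5$ on the ten instances of [1, Table 1], although our asymptotic formula is not a prediction for them.

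One appeal of MaxEntropy is its description as a rejection procedure. We show that the exponent $3/2$ is the price of such a description. It holds for every acceptance rule fixed before the pool is seen, even a rule tailored to the population. When $n/k^{3/2}\to\infty$, MaxEntropy matches our lower bound including its constant.

FairMaxEntropy can adapt its weights to the pool and thereby remove the shift. It still fails on pools of linear size if its targets are *stable*, meaning that one volunteer changes the expected seat counts by $O(1)$. The reason is that the only targets giving the right mean give too little variance.

Finally, we construct MinProduct, which reaches the optimal pool size by solving one integer program. Its selection probabilities are stable. Consequently, keeping these probabilities and maximizing entropy turns an asymptotically ideal algorithm into one that is not (Corollary 5.2).

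### 1.2 Related Work

The closest earlier work is by Flanigan et al. [8], who introduced end-to-end fairness. Their algorithm takes the opt-in probabilities as input. These may be arbitrary, and are estimated from survey data using the multiplicative model. Their guarantee concerns individual selection probabilities, allows slack in the quotas, and requires $n/(\rho_{\max}k)\to\infty$ in our notation. Within the multiplicative model, Theorem 5.1 needs no opt-in probabilities, meets the quotas exactly, works with a linear pool, and controls the whole distribution of the panel. Other selection algorithms [1, 2, 7] optimize an objective for a given pool. We know of no earlier lower bounds on their pool sizes for this benchmark.

In survey statistics, reweighting a sample multiplicatively to match known margins is called *raking* [4, 5]. It is known to correct multiplicative selection bias [12]. Barratt et al. [3] study maximum-entropy weights and representative subsamples. Normal approximations for maximum-entropy sampling go back to Hájek [9] and, with balancing constraints, to Deville and Tillé [6].

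On a technical level, our rejection procedures are choice rules in the sense of Luce [13]. MinProduct extends order sampling [14, 17] to overlapping quotas, and it is an instance of sampling by optimizing a random objective [15]. Its analysis uses a standard convexity argument [10] and the known idea of upgrading weak convergence through smoothness under shifts [16].

## 2 Preliminaries

**Sortition.** Fix at least two features $f$, each with a finite set $V_f$ of at least two values. The set of *types* is $W=\prod_f V_f$. The *composition* of a group of people is its vector of type counts in $\mathbb N^W$. Let $A$ be the matrix that maps a composition to its counts of feature-value pairs. Tight quotas are a nonnegative integer vector $b$ whose entries sum to $k$ for each feature. The feasible panel compositions are
$$\mathcal X=\{x\in\mathbb N^W: Ax=b\}.$$

Operations on vectors are coordinatewise. We write $p^x$, $x!$ and $\binom yx$ for the products over all coordinates. A vector in $\mathbb R^W$ is *additive* if it is a sum of functions of single features. Equivalently, it is orthogonal to $K=\ker A$. Let $d=\dim K$ and $\Lambda=K\cap\mathbb Z^W$.

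**Self-selection.** Let $p>0$ be the distribution of types in the population. We assume proportional quotas, $b=kAp+O(1)$. A person of type $w$ opts in with probability $\prod_f\beta_{f,w_f}>0$. Write $q$ for the resulting distribution of volunteers' types, and set
$$\rho=p/q,\qquad \rho_{\max}=\max_w\rho_w .$$
The model says exactly that $\log\rho$ is additive. We call such a pair $(p,q)$ a *scenario*. In every scenario,
$$q^x/p^x\text{ is constant on }\mathcal X. \tag{1}$$
A scenario is *intersectional* if $\rho$ depends on at least two features.

**Lemma 2.1.** *In an intersectional scenario, $\rho$ is not additive. Neither is $\log(1-c\rho)$, for any $0<c<1/\rho_{\max}$.*

*Proof.* Varying two features yields four types on which $\rho$ takes the values $r,rs,rt,rst$, with $s,t\ne1$. The cross-difference of any additive vector on these types is zero. However, $r-rs-rt+rst=r(1-s)(1-t)\neq0$, and
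$$(1-cr)(1-crst)-(1-crs)(1-crt)=-cr(1-s)(1-t)\ne0.\qquad\square$$

**Error.** We treat the population as large and sample it with replacement. The pool consists of $n\ge k$ independent volunteers, so its composition $Y$ is multinomial with parameters $n$ and $q$. An algorithm returns a panel, whose composition we call $X$, or it fails.

The *ideal panel* consists of $k$ independent members of the population, conditioned on the quotas. Its composition has the law
$$I(x)\propto p^x/x!\qquad(x\in\mathcal X).$$
The *error* $\operatorname{err}(p,q)$ of an algorithm is the total variation distance between $I$ and the law of $X$, with failure as an extra outcome. Given their types, panel members are uniform within their types in both processes. The error is therefore also the distance between the two random panels themselves.

**Asymptotics.** Unless stated otherwise, the scenario is fixed, $k\to\infty$, and $n=n(k)$. Set
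$$\alpha=k/n,\qquad \tau=k^{3/2}/n.$$
The pool is *ample* if $\limsup\alpha\rho_{\max}<1$. By passing to subsequences, our proofs may assume that $\alpha\to\alpha_0$ and $\tau\to\tau_0\in[0,\infty]$.

A pool composition $y$ is *typical* if $\|y-nq\|_\infty\le n^{3/5}$. By Hoeffding's inequality, $Y$ is atypical with probability $o(1/n)$, which is $o(\min\{1,\tau\})$.

Fix $e=O(1)$ with $Ae=b-kAp$, and put $\bar x=kp+e$. For a composition $x\in\mathcal X$, we write $\xi=(x-\bar x)/\sqrt k\in K$, and likewise $\xi'$ for $x'$.

**Gaussian limits.** For $v\in\mathbb R^W_{>0}$, let $\mathcal N_v$ be the Gaussian on $K$ with density proportional to $\exp(-\frac12\sum_w\eta_w^2/v_w)$. Let $\Pi_v$ be the orthogonal projection onto $K$ for the inner product $\sum_w\eta_w\eta'_w/v_w$. Its kernel is $\{va: a\text{ additive}\}$, and it maps $N(0,\operatorname{diag}v)$ to $\mathcal N_v$. For $\eta\sim\mathcal N_v$, the variance of $\langle g,\eta\rangle$ is
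$$\sigma_v^2(g)=\min_{a\text{ additive}}\ \sum_w v_w(g_w-a_w)^2 .$$

We use the following routine local limit theorem, proved in Appendix A. If $Ac=b$, let $G_{c,v}$ be the distribution on $\{x\in\mathbb Z^W:Ax=b\}$ with masses proportional to $\exp(-\sum_w(x_w-c_w)^2/(2kv_w))$.

**Lemma 2.2.** *Let $Ac=b$ and $c/k\to p$. Take independent Poisson or binomial variables, indexed by $W$, with means $c_w+O(1)$ and variances $(v_w+o(1))k$, where $v>0$. Let $Q$ be their joint law conditioned on $\mathcal X$, and write $\eta=(x-c)/\sqrt k$. Then:*

1. *$d_{TV}(Q,G_{c,v})\to0$, and $\eta\Rightarrow\mathcal N_v$ under $Q$.*
2. *$Q(x)=O(k^{-d/2}e^{-\|\eta\|^2/4})$. In particular, every exponential moment of $\eta$ converges.*
3. *$d_{TV}(G_{c,v},G_{c+u,v})\le O(\|u\|/\sqrt k)+o(1)$, uniformly over $u\in K$ with $\|u\|\le\sqrt k$.*

Poisson variables with means $kp_w$ give $Q=I$, with $c=\bar x$ and $v=p$.

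**Proposition 2.3.** *If $n\le(1-\varepsilon)\rho_{\max}k$ for a fixed $\varepsilon>0$, then every algorithm has error $1-o(1)$.*

*Proof.* Let $\rho_w=\rho_{\max}$. With probability $1-o(1)$, the pool has fewer than $(1-\varepsilon/2)kp_w$ members of type $w$. By Lemma 2.2, the ideal panel has more with probability $1-o(1)$. $\square$

## 3 MaxEntropy: The Threshold for Rejection Procedures

An *oblivious rejection procedure* is given by a function $\varphi:\mathcal X\to[0,1]$ chosen before the pool is seen. It repeatedly draws $k$ distinct pool members uniformly. It discards draws that violate the quotas, and accepts a draw of composition $x\in\mathcal X$ with probability $\varphi(x)$. Thus,
$$\Pr[X=x\mid Y=y]=\frac{\varphi(x)\binom yx}{Z(y)},\qquad Z(y)=\sum_{z\in\mathcal X}\varphi(z)\binom yz,$$
and the procedure fails if $Z(y)=0$. MaxEntropy is the case $\varphi\equiv1$. Other choices of $\varphi$ express fixed weights on types, or a preference for diverse panels.

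Our main tool is a formula for the joint law of the panel and the unselected volunteers. Suppose that $\alpha\to0$ and $\varphi\not\equiv0$. Let
$$\mathcal R=\Big\{r\in\mathbb N^W:\ \sum_w r_w=n-k,\ \ \|r-nq\|_\infty\le k+n^{3/5}\Big\},$$
and let $\mathcal E$ be the event that the procedure succeeds and $Y-X\in\mathcal R$. For large $k$, this event holds whenever $Y$ is typical. Multiplying the probability of $Y=x+r$ by that of selecting $x$, and using (1), gives
$$\Pr[X=x,\ Y-X=r]\ \propto\ \varphi(x)\,I(x)\,\frac{q^r}{r!\,Z(x+r)}\qquad(x\in\mathcal X,\ r\in\mathcal R). \tag{2}$$

### 3.1 The Error of MaxEntropy

Set $\gamma=\sigma_p(\rho)$. By Lemma 2.1, $\gamma>0$ in every intersectional scenario. For example, take two independent, balanced binary features, and in each let one value opt in three times as often as the other. Then $q=(1,3,3,9)/16$, $\rho_{\max}=4$, and $\gamma=4/9$.

**Theorem 3.1.** *In every intersectional scenario with an ample pool, MaxEntropy has*
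$$\operatorname{err}(p,q)=(1+o(1))\big(2\Phi(\gamma\tau/2)-1\big).$$
*Moreover, if $\tau\to0$, then its error without self-selection is $\operatorname{err}(p,p)=o(\tau)$.*

*Proof.* **Pools of linear size.** Suppose that $\alpha_0>0$. We must show that the error tends to 1. Let $H$ be the binary entropy function, and set $\Psi(z)=\sum_wq_wH(\alpha_0z_w/q_w)$ for $z$ near $p$. For typical $y$ and $x=kz+o(k)$, Stirling's formula gives $\log\binom yx=n\Psi(z)+o(n)$. The gradient
$$\nabla\Psi(p)=\alpha_0\big(\log(1-\alpha_0\rho)-\log(\alpha_0\rho)\big)$$
is not additive, by Lemma 2.1. Hence some $z\in p+K$ near $p$ has $\Psi(z)>\Psi(p)$, and $\mathcal X$ contains a point $kz+O(1)$. On a typical pool, the polynomially many compositions within $k^{3/4}$ of $kp$ therefore have total probability $e^{-\Omega(n)}$. Their ideal probability is $1-o(1)$.

**Larger pools.** Now let $\alpha\to0$. Consider any $y\in\mathbb N^W$ with $\|y-nq\|_\infty\le2k+n^{3/5}$. Uniformly over such $y$ and over $x\in\mathcal X$,
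$$\binom yx=\frac{n^kq^x}{x!}\,e^{o(k)}.$$
On the pool $y$, MaxEntropy thus selects $x$ with probability $I(x)e^{o(k)}$. By Lemma 2.2(2), its expected composition is $kp+o(k)$. So a member of type $w$ has selection probability $\alpha(\rho_w+o(1))$.

Let $\mathbf 1_w$ be the unit vector of type $w$. The ratio $Z(y-\mathbf 1_w)/Z(y)$ is exactly the probability that a given member of this type is not selected. Hence
$$\log Z(y)-\log Z(y-\mathbf 1_w)=\alpha(\rho_w+o(1)).$$
For $x,x'\in\mathcal X$ and $r\in\mathcal R$, sum this identity along a shortest lattice path from $x'+r$ to $x+r$. Let $D$ be the density, with respect to $I$, of the law of $X$ given $\mathcal E$. Summing (2) over $r$, we obtain, uniformly in $x,x'\in\mathcal X$,
$$\log D(x)-\log D(x')=-\tau\langle\rho,\xi-\xi'\rangle+o(\tau)\|\xi-\xi'\|. \tag{3}$$
The error equals $\frac12\mathbb E_I|D-1|+o(\min\{1,\tau\})$.

If $\tau_0<\infty$, fix $x'$ with $\xi'=o(1)$. Then $D\propto e^{-\tau\ell}$, where $\ell=\langle\rho,\xi\rangle+o(1+\|\xi\|)$. By Lemma 2.2, $\ell\Rightarrow\gamma N$ under $I$ for a standard normal $N$, and $\ell$ has bounded exponential moments. We distinguish three cases.

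- If $0<\tau_0<\infty$, the error tends to
$$\tfrac12\mathbb E\big|e^{-\tau_0\gamma N-\tau_0^2\gamma^2/2}-1\big|=2\Phi(\gamma\tau_0/2)-1.$$
- If $\tau_0=0$, then $D-1=-\tau(\ell-\mathbb E_I\ell)+O(\tau^2)$ in $L^1(I)$. The error is $\gamma\tau/\sqrt{2\pi}+o(\tau)$, as claimed. This case does not use $\gamma>0$, so it also gives $\operatorname{err}(p,p)=o(\tau)$.
- If $\tau_0=\infty$, draw $x$ and $x'$ independently from $I$. By (3), $|\log D(x)-\log D(x')|\to\infty$ in probability. Thus $I(\varepsilon\le D\le1/\varepsilon)\to0$ for every $\varepsilon>0$. Also, $I(D>1/\varepsilon)\le\varepsilon$ by Markov's inequality. So $\mathbb E_I\min\{1,D\}\le2\varepsilon+o(1)$, and the error tends to 1. $\square$

### 3.2 No Acceptance Rule Does Better

One might hope to choose $\varphi$ so that it cancels the shift in (3). But the shift depends on the opt-in rates, and cancelling it in one scenario creates it in another. In the next theorem, $\varphi$ may depend on $k,n,b,p$ and $q$. It only has to be the same in the two scenarios.

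**Theorem 3.2.** *Let $(p,q)$ be intersectional and let the pool be ample. Every oblivious rejection procedure satisfies*
$$\operatorname{err}(p,q)+\operatorname{err}(p,p)=\Omega(\min\{1,\tau\}).$$
*If $\tau\to0$, the sum is at least $(1-o(1))\gamma\tau/\sqrt{2\pi}$, which MaxEntropy attains.*

*Proof.* Let $(Y,X)$ and $(Y',X')$ be independent runs in the scenarios $(p,q)$ and $(p,p)$. Both have the same ideal law $I$. Along any subsequence where the sum of errors is bounded away from zero, there is nothing to prove. So assume that both errors tend to zero. Let $B_L=\{x\in\mathcal X:\|\xi\|\le L\}$.

**Case $\tau_0>0$.** We derive a contradiction by swapping the two panels. Fix pools $y,y'$ that are typical for their respective scenarios, and set $R(z)=\binom yz/\binom{y'}z$. For $x,x'\in B_1$,
$$\Pr[X=x,X'=x'\mid y,y']=\frac{R(x)}{R(x')}\,\Pr[X=x',X'=x\mid y,y'], \tag{4}$$
because $\varphi$ and the normalizing constants appear equally on both sides.

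For integer $z=kp+O(\sqrt k)$, ampleness gives
$$\log\frac{R(z+\mathbf 1_w)}{R(z)}=\log\frac{y_w-z_w}{y'_w-z_w}=\log(1-\alpha\rho_w)-\log\rho_w-\log(1-\alpha)+O(n^{-2/5}).$$
The second and third terms are additive. The last is $o(\alpha)$, because $\alpha=\tau^{2/3}n^{-1/3}$. Summing along a shortest path from $x'$ to $x$ yields
$$\log\frac{R(x)}{R(x')}=\tau\big(\langle g,\xi-\xi'\rangle+o(1)\big),\qquad\text{where } g=\lim\alpha^{-1}\log(1-\alpha\rho).$$

By Lemma 2.1, $g$ is not additive, whether or not $\alpha_0=0$. So for small $\varepsilon>0$, the set
$$S=\{(x,x')\in B_1^2:\langle g,\xi-\xi'\rangle\ge\varepsilon\}$$
has $I\otimes I$-mass tending to some $s>0$. By (4),
$$\Pr[\text{both pools typical},\,(X,X')\in S]\ \ge\ e^{\tau\varepsilon/2}\,\Pr[\text{both pools typical},\,(X',X)\in S].$$
Since the errors vanish, both probabilities tend to $s$. This contradicts $\tau_0>0$.

**Case $\tau_0=0$.** Let $M(x)=\Pr[\mathcal E,X=x]$, and define $M'$ likewise for the second scenario. Both measures are within $o(1)$ of $I$ in $\ell_1$. On pools where the procedure succeeds, put
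$$\delta(y)=\mathbb E\big[\|X/k-p\|\ \big|\ Y=y\big].$$
Because the errors vanish, $\mathbb E[\delta(Y)\mathbf 1_{\mathcal E}]\to0$ in both scenarios. Fix $L>0$. By Markov's inequality, some $x_0\in B_L$ has positive mass under $M$ and $M'$ and satisfies $\mathbb E[\delta(Y)\mid\mathcal E,X=x_0]=o(1)$ in both scenarios.

Let $x\in B_L$ and $u=x-x_0$, so that $\|u\|=O(\sqrt k)$. Uniformly over $y\in x_0+\mathcal R$ and $z\in\mathcal X$,
$$\frac{\binom{y+u}z}{\binom yz}=\prod_w\prod_{j=0}^{z_w-1}\Big(1+\frac{u_w}{y_w-j}\Big)=1+\sum_w\frac{u_wz_w}{nq_w}+o(\tau).$$
Averaging over the composition $z$ selected from the pool $y$ gives
$$\frac{Z(y+u)}{Z(y)}=1+\alpha\langle\rho,u\rangle+O(\tau\delta(y))+o(\tau).$$
By (2) and the choice of $x_0$,
$$\begin{aligned}\frac{M(x)}{M(x_0)}&=\frac{\varphi(x)I(x)}{\varphi(x_0)I(x_0)}\ \mathbb E\Big[\frac{Z(Y)}{Z(Y+u)}\ \Big|\ \mathcal E,X=x_0\Big]\\&=\frac{\varphi(x)I(x)}{\varphi(x_0)I(x_0)}\big(1-\alpha\langle\rho,u\rangle+o(\tau)\big).\end{aligned}$$
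The same formula holds for $M'$ with $\rho\equiv1$, and then $\langle\rho,u\rangle=0$. Hence there are numbers $\kappa_k$ such that
$$M(x)=\kappa_kM'(x)\big(1-\tau\langle\rho,\xi\rangle+o(\tau)\big)\qquad(x\in B_L).$$
Summing over $B_L$ shows that $\kappa_k\to1$. With $s_k=(\kappa_k-1)/\tau$, we get
$$\begin{aligned}\frac1\tau\sum_{x\in B_L}|M(x)-M'(x)|&=\sum_{x\in B_L}M'(x)\,|s_k-\langle\rho,\xi\rangle|+o(1)\\&\ge\mathbb E_{\eta\sim\mathcal N_p}\big[|\langle\rho,\eta\rangle|\,\mathbf 1_{\|\eta\|\le L}\big]-o(1).\end{aligned}$$
The inequality holds because the limiting law is symmetric, so its mean absolute deviation is smallest about zero. As $L\to\infty$, the expectation tends to $\gamma\sqrt{2/\pi}$. The laws of $X$ and $X'$ are therefore at distance at least $(1-o(1))\gamma\tau/\sqrt{2\pi}$. The triangle inequality finishes the proof. $\square$

## 4 FairMaxEntropy: The Limits of Prescribed Selection Probabilities

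FairMaxEntropy escapes Theorem 3.2 because its weights depend on the pool. We assume throughout that it is optimized exactly.

Targets chosen for fairness within the pool need not help. In the example of Section 3.1, with quotas of $k/2$, compositions have the form $k(t,\frac12-t,\frac12-t,t)$. For $n\ge9k$, the smallest selection probability is asymptotically proportional to $\min\{t/9,(\frac12-t)/3\}$. It is maximized at $t=3/8$, whereas the ideal panel has $t\approx1/4$. We therefore consider general targets.

**Target rules.** A *target rule* assigns to each pool composition $y$ containing a panel a realizable vector $m(y)$ of expected seat counts. Each member of type $w$ receives the target probability $m_w(y)/y_w$. The rule may depend on $k$, $n$ and $b$.

The rule is *stable near $q$* if $\|m(y)-m(y')\|=O(\|y-y'\|)$ for all pools of size $n$ whose type shares lie in a fixed neighborhood of $q$. Some restriction on targets is needed, since random $0/1$ targets can imitate any algorithm.

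**Raking.** Many scenarios share the same quotas. For a positive distribution $q'$, let $\mathsf p(q')$ minimize the Kullback–Leibler divergence $\sum_w z_w\log(z_w/q'_w)$ subject to $Az=Ap$. It is the unique positive solution of $Az=Ap$ for which $\log(z/q')$ is additive [4]. Thus $(\mathsf p(q'),q')$ is a scenario, and $\mathsf p(q)=p$.

The map $\mathsf p$ is smooth by the implicit function theorem. Its derivative at $q$ in a direction $h$ lies in $K$ and has the form $\rho h+pa$ with $a$ additive. So this derivative is
$$Jh=\Pi_p(\rho h).$$
The *raking rule* sets $m(y)=k\,\mathsf p(y/n)+e$ whenever this is defined and realizable, and is arbitrary otherwise.

**Theorem 4.1.** *Let $(p,q)$ be intersectional.*

1. *If $\alpha\to\alpha_0\in(0,1/\rho_{\max})$, then for every target rule that is stable near $q$ and every neighborhood $O$ of $q$, FairMaxEntropy has*
$$\liminf_{k\to\infty}\ \sup_{q'\in O}\ \operatorname{err}(\mathsf p(q'),q')>0.$$
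2. *If $\alpha\to0$, then the raking rule is stable near $q$, and FairMaxEntropy with this rule has $\operatorname{err}(p,q)\to0$.*

We first describe the lottery on a single pool.

**Lemma 4.2.** *Let $\alpha\to\alpha_0<1/\rho_{\max}$, $y/n\to q$, $m/k\to p$, and $Am=b$. Put $v=p(1-\alpha_0\rho)$. For large $k$, the target $m$ is realizable on the pool $y$, and the composition drawn by FairMaxEntropy has a law within $o(1)$ of $G_{m,v}$ in total variation.*

*Proof.* Apply Lemma 2.2 to binomials with $y_w$ trials and means $m_w$. The convex functions $t\mapsto\log\mathbb E_Qe^{\langle t,\eta\rangle}$ on $K$ converge to the positive definite form $\frac12\sigma_v^2(t)$. For large $k$, they therefore have minimizers $t_k\to0$. Reweighting $Q$ by $e^{\langle t_k,\eta\rangle}$ makes its mean exactly $m$, and changes it by $o(1)$ in total variation.

The reweighted law arises from drawing a panel with probability proportional to the product of its members' weights $\frac{m_w}{y_w-m_w}e^{t_{k,w}/\sqrt k}$. Such a product-weight lottery is the unique entropy maximizer given its own selection probabilities [1, Section 4]. $\square$

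*Proof of Theorem 4.1.* For part 2, apply Lemma 4.2 at all scenarios in a small compact neighborhood of $q$. This shows that the raking targets are realizable there for large $k$. They are stable because $\mathsf p$ is smooth. Moreover, $m(Y)-\bar x=O_P(k/\sqrt n)=o_P(\sqrt k)$. Lemma 4.2 with $v=p$ and Lemma 2.2(1, 3) now give the claim.

For part 1, suppose that the supremum tends to zero along a subsequence.

**The mean determines the targets.** Since the error at $q$ vanishes, the average of $m(Y)/k$ over typical pools tends to $p$. By stability, $m$ varies by $O(n^{3/5})=o(k)$ over these pools. So Lemma 4.2 applies uniformly to all typical pools.

Let $E=\{h\in\mathbb R^W:\sum_w h_w=0\}$. For typical $y=nq+\sqrt n\,s$, define
$$F_k(s)=\frac{m(y)-\bar x}{\sqrt k}.$$
As $n=O(k)$, these functions have bounded Lipschitz constants. Extend them to all of $E$, keeping the constants bounded.

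For $h\in E$, consider the scenario with volunteer distribution $q+h/\sqrt n$. Its pool is still typical for $q$ with probability $1-o(1)$. In this scenario:

- $S_k=(Y-nq)/\sqrt n$ converges in law to $h+S$, where $S\sim N(0,\operatorname{diag}q-qq^\top)$ is nondegenerate on $E$.
- $\xi=F_k(S_k)+(X-m(Y))/\sqrt k$. By Lemma 4.2, the last term converges, jointly with $S_k$, to an independent $\eta\sim\mathcal N_v$.
- $\xi$ converges in law to $\sqrt{\alpha_0}\,Jh+\mathcal N_p$. This holds for the ideal panel by Lemma 2.2, and the error vanishes.

Taking $h=0$ shows that $F_k(0)$ is bounded. By the Arzelà–Ascoli theorem, a subsequence of $F_k$ converges locally uniformly to a Lipschitz function $F$. For every $h\in E$, we then have
$$F(h+S)+\eta\ \sim\ \sqrt{\alpha_0}\,Jh+\mathcal N_p. \tag{5}$$
In particular, $F-\sqrt{\alpha_0}J$ has mean zero under every translate of the law of $S$. A Gaussian location family is complete: a function with this property vanishes almost everywhere [11, Theorem 4.3.1]. Hence $F=\sqrt{\alpha_0}J$.

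**The variance is then too small.** Take any $u\in K$ and put $g=u/p$. Then $\sigma_p^2(g)=\sum_wp_wg_w^2$, and $\langle g,\Pi_p\zeta\rangle=\langle g,\zeta\rangle$ for all $\zeta$. Since $\sum_wq_w\rho_wg_w=\sum_wu_w=0$,
$$\operatorname{Var}\langle g,JS\rangle=\operatorname{Var}\langle\rho g,S\rangle=\sum_wp_w\rho_wg_w^2.$$
Comparing variances in (5) gives
$$\sigma_v^2(g)=\sum_wp_w(1-\alpha_0\rho_w)g_w^2=\sum_wv_wg_w^2.$$
So the minimum defining $\sigma_v^2(g)$ is attained at $a=0$. Its first-order condition in the direction of the constant vector is
$$0=\sum_wv_wg_w=\sum_w(1-\alpha_0\rho_w)u_w=-\alpha_0\langle\rho,u\rangle .$$
As $u\in K$ was arbitrary, $\rho$ is additive. This contradicts Lemma 2.1. $\square$

## 5 MinProduct: Reaching the Optimal Pool Size

We now show that both lower bounds can be overcome by a different lottery.

> **MinProduct.** Give every pool member an independent uniform number in $(0,1)$. Return the quota-compliant panel with the smallest product of numbers, or fail if there is no such panel.

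After taking logarithms, this is one integer linear program, whose optimum is almost surely unique. The product matches the participation model. Doubling a group's opt-in rate roughly halves its smallest numbers. If the quotas fix the group's number of seats, every competing product is scaled by the same factor.

**Theorem 5.1.** *In every scenario with an ample pool, MinProduct has $\operatorname{err}(p,q)\to0$.*

*Proof.* **Removing self-selection.** Let volunteers arrive by a Poisson process of rate 1, with independent types drawn from $q$. The first $n$ arrivals form the pool. Their arrival times, divided by the next arrival time, are distributed as $n$ sorted uniform numbers. We may thus use the arrival times as lottery numbers.

The volunteers of type $w$ arrive at times $T_{w,j}/q_w$, where the sequences $(T_{w,j})_{j\ge1}$ are independent Poisson processes of rate 1. Among *all* arrivals, the best panel of composition $x$ takes the earliest $x_w$ of each type. By (1), the logarithm of its product differs from
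$$C(x)=\sum_w\sum_{j=1}^{x_w}\log\frac{T_{w,j}}{kp_w}$$
by a constant on $\mathcal X$. Let $X^*$ minimize $C$ over $\mathcal X$. Its law depends on neither $q$ nor $n$.

MinProduct returns the composition $X^*$ whenever $X^*\le Y$. It therefore suffices to show that $d_{TV}(X^*,I)\to0$. Indeed, then $X^*/k\to p$ in probability, and ampleness gives $X^*\le Y$ with probability $1-o(1)$.

**Weak convergence.** Let $j_w=\lfloor kp_w\rfloor$ and $\zeta_w=(j_w-T_{w,j_w})/\sqrt k$. By the central limit theorem, $\zeta\Rightarrow N(0,\operatorname{diag}p)$. Fix $L$. Uniformly over $|j-j_w|\le 2L\sqrt k$, Kolmogorov's maximal inequality gives $T_{w,j}=j-\sqrt k\,\zeta_w+O_P(k^{1/4})$. Hence
$$\log\frac{T_{w,j}}{kp_w}=\frac{j-kp_w-\sqrt k\,\zeta_w}{kp_w}+o_P(k^{-1/2}).$$
Extend $C$ to real $x\ge0$ by interpolating each inner sum linearly. The extension is convex, because $T_{w,j}$ increases in $j$. Summing the last display gives, uniformly over $\|\xi\|\le L$,
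$$C(x)=C_0+\sum_w\frac{(\xi_w-\zeta_w)^2}{2p_w}+o_P(1),$$
where $C_0$ does not depend on $x$.

On $K$, the quadratic is minimized at $\Pi_p\zeta$, which is bounded in probability. Let $\hat x$ be a nearest point of $\mathcal X$ to $\bar x+\sqrt k\,\Pi_p\zeta$, and fix $\varepsilon>0$. With probability $1-o(1)$, we have $C>C(\hat x)$ on the sphere of radius $\varepsilon\sqrt k$ around $\hat x$ in $\hat x+K$. By convexity, the same holds outside the sphere. Therefore
$$(X^*-\bar x)/\sqrt k=\Pi_p\zeta+o_P(1)\ \Rightarrow\ \mathcal N_p. \tag{6}$$

**Smoothness under shifts.** Call the $j$th arrival of type $w$ *early* if $T_{w,j}\le kp_w/2$. The composition $N$ of the early arrivals has independent Poisson coordinates with means $kp_w/2$. It is also independent of the late arrivals, which we denote by $\omega$.

Let $\chi(b',\omega)$ be the composition of the set of late arrivals that has feature-value counts $b'$ and the smallest product. If there is no such set, let it be a failure symbol that is unchanged by shifts. By (6), $X^*\ge N$ with probability $1-o(1)$. In that event, the optimal panel contains all early arrivals, and so
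$$X^*=N+\chi(b-AN,\omega).$$
For $u\in\Lambda$, replacing $N$ by $N+u$ shifts the right-hand side by exactly $u$. Shifting a Poisson law by 1 moves it, in total variation, by its largest point mass, which here is $O(k^{-1/2})$. Hence, uniformly over $u\in\Lambda$,
$$d_{TV}(X^*,X^*+u)\le d_{TV}(N,N+u)+o(1)=O(\|u\|/\sqrt k)+o(1). \tag{7}$$
By Lemma 2.2(1, 3), the final bound also holds for $X^I\sim I$ when $\|u\|\le\sqrt k$.

**Total variation.** Fix $\varepsilon\in(0,1)$. Let $U$ be independent and uniform on $\Lambda_\varepsilon=\{u\in\Lambda:\|u\|\le\varepsilon\sqrt k\}$. By (7), adding $U$ changes the laws of $X^*$ and $X^I$ by $O(\varepsilon)+o(1)$. For integer $x$ with $Ax=b$,
$$\Pr[X^*+U=x]=\frac{\Pr\big[\|X^*-x\|\le\varepsilon\sqrt k\,\big]}{|\Lambda_\varepsilon|},$$
and similarly for $X^I$.

Both rescaled variables converge weakly to $\mathcal N_p$, which has a density on $K$. So the two numerators differ by $o(1)$, uniformly over $\|\xi\|\le L$. There are $O(k^{d/2})$ such points $x$, and $|\Lambda_\varepsilon|=\Theta(k^{d/2})$. Letting $L\to\infty$ and using tightness gives $d_{TV}(X^*+U,X^I+U)\to0$. Thus $\limsup d_{TV}(X^*,I)=O(\varepsilon)$ for every $\varepsilon$. $\square$

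The proofs of Theorem 4.1(2) and Theorem 5.1 apply unchanged to scenarios that vary with $k$ and converge to one satisfying the hypotheses. In both, the error therefore vanishes uniformly over a small neighborhood of $q$.

**Maximizing entropy can move the panel away from the ideal.** The obstacle in Theorem 4.1 is not stability alone, as the next result shows.

**Corollary 5.2.** *Let $(p,q)$ be intersectional and let $\alpha\to\alpha_0\in(0,1/\rho_{\max})$. Over the scenarios $(\mathsf p(q'),q')$ with $q'$ in a small neighborhood of $q$, the worst-case error of MinProduct tends to zero. The worst-case error of FairMaxEntropy, run with the same selection probabilities on every pool, is bounded away from zero.*

*Proof.* By Theorems 4.1 and 5.1, it suffices to show that the expected composition of MinProduct is stable near $q$. Add one volunteer to a pool that contains a panel, keeping all other numbers. Suppose that the selected panel changes from $P$ to $P'$. Let $z$ and $z'$ be the compositions of $P\setminus P'$ and $P'\setminus P$, so that $Az=Az'$.

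We claim that $(z,z')$ is coordinatewise minimal among the nonzero solutions of this equation in $\mathbb N^W\times\mathbb N^W$. Otherwise, the exchange from $P$ to $P'$ splits into two nonempty exchanges that each preserve the quotas. One of them avoids the newcomer. Applying it to $P$ strictly increases the product, because $P$ was the unique optimum. Undoing it in $P'$ then strictly decreases the product, a contradiction.

By Dickson's lemma, there are finitely many minimal solutions. So a newcomer changes $O(1)$ seats. By ampleness, any pools $y,y'$ with shares near $q$ contain panels. Both can be extended to the pool $\max\{y,y'\}$ by adding $\|y-y'\|_1$ volunteers in total, which proves stability. $\square$

## 6 Conclusion

Our results give MaxEntropy a new justification. Under multiplicative self-selection and tight quotas, it reproduces idealized sortition without knowing any opt-in rate. They also show its cost. It needs a pool much larger than $k^{3/2}$, and so does every oblivious rejection procedure in the worst case. MinProduct needs only slightly more than the $\rho_{\max}k$ volunteers that every algorithm requires.

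These statements are asymptotic, and they assume a fixed set of features. It remains open how the thresholds change when the number of types is comparable to the pool size, and how MinProduct performs on real assemblies.

## Appendix A: Deferred Details for the Preliminaries

*Proof of Lemma 2.2.* Let $\nu_w$ be the mass function of coordinate $w$, rescaled so that its maximum is 1. By the local de Moivre–Laplace theorem,
$$\nu_w(x_w)=e^{-\eta_w^2/(2v_w)}+o(1),$$
uniformly for bounded $\eta_w$.

For both Poisson and binomial laws, and for $1\le j\le k$ in the support,
$$\frac{\nu_w(j+1)\,\nu_w(j-1)}{\nu_w(j)^2}\le\frac j{j+1}\le e^{-1/(k+1)}.$$
The mode is $c_w+O(1)$, which lies in $[0,k]$ for large $k$. If $x_w\in[0,k]$ is at distance $t$ from the mode, it follows that
$$\nu_w(x_w)\le e^{-t(t-1)/(2(k+1))}=O\big(e^{-\eta_w^2/4}\big).$$

The set $\mathcal X$ is nonempty, since each feature's values can be assigned to the $k$ seats separately. As $x$ ranges over the integer solutions of $Ax=b$, the vector $\eta$ ranges over a translate of $\Lambda/\sqrt k$, which is a lattice of full rank in $K$. Solutions with bounded $\eta$ are nonnegative for large $k$.

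The two estimates above allow dominated convergence of Riemann sums over this lattice. First,
$$k^{-d/2}\sum_x\Big|\mathbf 1_{x\in\mathcal X}\prod_w\nu_w(x_w)-e^{-\frac12\sum_w\eta_w^2/v_w}\Big|\to0.$$
Second, $k^{-d/2}\sum_x e^{-\frac12\sum_w\eta_w^2/v_w}$ tends to a positive constant. Normalizing gives parts 1 and 2.

For part 3, the same Riemann approximation shows that $d_{TV}(G_{c,v},G_{c+u,v})$ is within $o(1)$ of the distance between $\mathcal N_v$ and its translate by $u/\sqrt k$, uniformly over $\|u\|\le\sqrt k$. That distance is $O(\|u\|/\sqrt k)$. $\square$
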